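\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\bE}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\med}{med}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\para}[1]{\vspace{2mm}\noindent{\bf #1\ \ }}

\title{Parallel Best Arm Identification with a Few Dissenting Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the time-round tradeoff of collaborative best arm identification depends on the {\em number} of agents whose environment differs from that of the others. Suppose that on each of $n$ arms, at most $d$ of the $K$ agents have a mean different from the common one. We determine the optimal time with $R$ rounds of communication, up to polylogarithmic factors, for all $n$, $K$, $R$ and $d\ge1$, once the instance complexity $H$ exceeds a fixed polynomial in $n$ and $K$. For large $n$ this time is $(H/K)\,n^{1/R}(d/K)^{\lfloor R/2\rfloor/R}$. Thus one dissenting agent already forces a polynomial dependence on $n$, while local adaptivity recovers a factor of $K/d$ in every second round. Our algorithm knows neither $d$ nor who the dissenters are. Our lower bound holds for two fixed and known groups of agents.
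\end{abstract}

\section{Introduction}
\label{sec:intro}

In {\em collaborative learning} (CL), $K$ agents solve a bandit problem in parallel and communicate as rarely as they can. For identifying the best of $n$ arms, two extreme cases have been studied. When all agents face the same environment, Tao, Zhang and Zhou~\cite{TZZ19} obtain a nearly linear speedup in $O(\log K)$ rounds, however large $n$ is. When the environments may differ, Karpov and Zhang~\cite{KZ24} show that $\Omega(\log n/\log\log n)$ rounds are necessary. They conclude that {\em local adaptivity}, the ability of an agent to react to her own observations within a round, does not help in heterogeneous environments.

The hard input of \cite{KZ24} splits the agents into two groups of {\em equal} size. Heterogeneity is often far more lopsided: a radio channel may be jammed near a few devices and look the same to all the others. This suggests a question. {\em How many agents have to differ from the rest before collaborative learning becomes hard?} We answer it by determining the tradeoff for every number of such agents.

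We first describe the problem and the model, then state our results, and then compare them with earlier work.

\para{Best Arm Identification.}
There are $n\ge2$ arms and $K\ge2$ agents. When agent $k$ pulls arm $i$, she receives an independent sample from an unknown distribution on $[0,1]$ with mean $\mu_{i,k}$. The {\em global mean} of the arm is $\mu_i=\frac1K\sum_k\mu_{i,k}$. In best arm identification (BAI), the agents must find the arm $i_*$ of largest global mean $\mu_*$, which is assumed to be unique. With $\Delta_i=\mu_*-\mu_i$, the complexity of an instance $I$ is
\[
H(I)\triangleq\sum_{i\ne i_*}1/\Delta_i^2 .
\]

\para{The Collaborative Learning Model.}
An algorithm runs in $R$ rounds. During a round, each agent makes at most one pull per time step. She chooses it using shared random bits, the messages received so far, and her own observations. Every round ends with a communication phase in which the agents may exchange all that they have seen. The rounds take at most $T$ time steps in total, and afterwards every agent must output $i_*$.\footnote{Our $R$ is the number of communication phases. The model in \cite{TZZ19,KZ24} also counts a last round that is not followed by communication. Our lower bound permits such an extra round, and our algorithm does not use it. Logarithms written $\log$ have base $2$, and a tilde hides logarithmic factors.} For complexity $H$ the ideal time is about $H/K$, and we call $KT/H$ the {\em overhead}.

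\para{Dissenting Agents.}
Let $1\le d\le K-1$ and $\tau\ge0$. We call $I$ a {\em $(d,\tau)$-instance} if for every arm $i$ there is a number $a_i$ such that
\[
\abs{\{k:\abs{\mu_{i,k}-a_i}>\tau\}}\le d .
\]
The agents in this set {\em dissent} on arm $i$, and the others {\em agree} on it. Different arms may have different dissenters. Dissenters follow the protocol, and their means count toward $\mu_i$, so they cannot be discarded as outliers. Every instance is a $(K-1,0)$-instance.

\para{Our Results.}
Write $\rho=d/K$. We show that the optimal overhead is
\begin{equation}
\label{eq:Lambda}
\Lambda_d\triangleq\min\left\{n^{\frac1R},\ \min_{1\le j\le R/2}\ \max\left\{(n\rho^{j})^{\frac1R},\ K^{\frac1{R-2j+2}}\right\}\right\},
\end{equation}
where $j$ is an integer. The first half of this statement is an impossibility result.

\begin{theorem}
\label{thm:lb}
Let $R\ge1$ and $H\ge36\,n(K/d)^2\log n$. Any $R$-round algorithm that succeeds with probability $0.99$ on all $(d,0)$-instances with $H(I)\le H$ needs time
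\[
T=\Omega\left(\frac{\Lambda_d\,H}{K\log^3n}\right).
\]
This holds even if the rewards are Bernoulli and the agents form two known groups, each with a single environment.
\end{theorem}

The second half is one algorithm that attains the bound for all $d$ simultaneously.

\begin{theorem}
\label{thm:ub}
There are a universal constant $C$ and an $R$-round $T$-time algorithm, whose only inputs are $n,K,R,T$, with the following property. For every $d$ and every $(d,T^{-1/2})$-instance $I$, it succeeds with probability $0.99$ provided that
\[
T\ge C\,\Lambda_d\left(\frac{H(I)}{K}+n\right)\log^6(nK).
\]
\end{theorem}

For $H\ge36nK^2\log n$, the two bounds match up to a factor of $\log^9(nK)$. In particular they determine the number of rounds needed for a nearly linear speedup.

\begin{corollary}
\label{cor:rounds}
Fix a constant $c\ge7$. Let $n$ be large, $K\le n$, and $H\ge36nK^2\log n$. The number of rounds necessary and sufficient to solve all $(d,0)$-instances with $H(I)\le H$ in time $(H/K)\log^cn$ is
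\[
\Theta\left(\frac{\log K}{\log\log n}+\frac{\log n}{\log(K/d)+\log\log n}\right).
\]
\end{corollary}

We point out three consequences.

First, {\em one dissenter changes the problem}. With a single communication phase, the homogeneous overhead is $\tilde O(\sqrt K)$~\cite{HKK13}, whereas $\Lambda_1=n$. By Corollary~\ref{cor:rounds}, one dissenter forces $\Omega(\sqrt{\log n/\log\log n})$ rounds for every $K\le n$. This is tight when $\log K=\Theta(\sqrt{\log n\log\log n})$. Both much smaller and much larger teams need more rounds.

Second, {\em local adaptivity does help in heterogeneous environments, unless the dissenters are numerous}. For $n\ge K^R$ we have $\Lambda_d=n^{1/R}\rho^{\lfloor R/2\rfloor/R}$. For even $R$, this is smaller than the overhead $\tilde O(n^{1/R})$ of the algorithm in \cite{KZ24} by a factor of $\sqrt{K/d}$. Adaptivity is essential for Corollary~\ref{cor:rounds}, since non-adaptive algorithms need $\Omega(\log n/\log\log n)$ rounds even without dissenters~\cite{TZZ19}. At the other end, $\Lambda_d=\Theta(n^{1/R})$ for $d=\Omega(K)$. There Theorem~\ref{thm:lb} raises the exponent $1/(25R)$ of the two-agent lower bound in \cite{KZ24} to $1/R$.

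Third, {\em knowing the dissenters is worth only logarithmic factors}. An unknown set of dissenters that changes from arm to arm costs essentially the same as one known group.

\subsection{Related Work}

Collaborative BAI in a common environment was introduced by Hillel et al.~\cite{HKK13}. In our way of counting rounds, \cite{TZZ19} achieves overhead $\tilde O(K^{1/(R+1)})$ and proves an almost matching lower bound on the number of rounds. The closest work to ours is \cite{KZ24}, from which we take the heterogeneous model. The number of communicated bits in both models is studied in \cite{KZ23}. To our knowledge, no earlier time-round tradeoff depends on the number of agents that differ.

Other work on heterogeneous BAI \cite{MHP21,RVK22,CKTC22} is mainly in the fixed-confidence setting, with personalized objectives or with agents who can access only some of the arms. Sparse heterogeneity has been studied in multi-task bandits~\cite{XB21} and in distribution learning~\cite{HLDH22}. There the goal is to learn each agent's own parameters, and the number of rounds is not the object of study.

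We use several known ideas. The lower bound builds on the pyramid of gaps in \cite{TZZ19}, and on the idea in \cite{KZ24} of placing a gap where only the other group can see it. Comparing likelihoods on the part of a transcript visible to one agent appears in \cite{TZZ19,KZ24b}. The algorithm gives random subsets of arms to single agents as in \cite{HKK13,TZZ19}, and these agents run successive halving~\cite{KKS13}. It thresholds around a robust center as in \cite{XB21,HLDH22}. It also uses a multilevel Monte Carlo estimator~\cite{Giles08}; related uses of unequal precisions appear in \cite{AKO11,LV21}. Our rule for handling an unknown $d$ is in the spirit of Lepski's method~\cite{Lepski90}.

\section{Technical Overview of The Main Results}
\label{sec:overview}

This section is informal and ignores logarithmic factors. Let $T=\lambda H/K$. At most $Hx^2$ suboptimal arms have gap at most $x$, so estimates with squared error $s/H$ leave about $s$ candidates.

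\para{The Minority Runs Ahead.}
Suppose that the dissenters are known and that $m$ candidates remain. A round of uniform sampling gives squared error $m/(KT)$ and leaves $m/\lambda$ candidates. The dissenters learn their own average with the larger squared error $m/(dT)$. But this average enters the global mean with weight $\rho$, so it contributes a squared error of only $\rho m/(KT)$. The minority's share of the global mean is therefore known {\em more} accurately than the majority's share.

In the next round, a majority agent can add the minority's share to her own samples and eliminate arms without help. She can continue until the minority's accuracy is used up, which happens at $\rho m/\lambda$ candidates. Sampling these candidates gains one more factor of $\lambda$. Meanwhile the minority samples the $m/\lambda$ candidates uniformly, which is just accurate enough to keep up. One agent cannot resolve gaps below $T^{-1/2}$, so local elimination also stops at $K/\lambda$ candidates. In total, two rounds reduce $m$ to
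\[
\max\{\rho m,K\}/\lambda^2 .
\]
We call this a {\em double step}. The integer $j$ in \eqref{eq:Lambda} is the number of double steps.

\para{Hidden Dissenters.}
Two difficulties arise when the dissenters are unknown. The minority's share is now the sum of a $d$-sparse vector with unknown support. With equal noise on all coordinates, the squared error of such a sum grows like $\min\{d^2,K\}$ rather than $d$~\cite{CCT17}. We recover the factor $d$ by letting many agents sample coarsely and a few agents sample finely. The second difficulty is that the agents who keep an arm in their local eliminations are a biased sample of all agents. We therefore let an agent report on {\em every} arm she is given. Local elimination decides only how precise each report is.

\para{A Decoy for Every Point of View.}
The lower bound uses one fixed list of arms in random order, and it does not use round elimination. For each round and each of the two groups, the list contains a block of identical decoys. During that round, an agent of that group cannot tell these decoys from the best arm. By symmetry she spends only a small fraction of her time on the best arm. This limits what is known about the best arm after the round, and so allows the next block to hide it.

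\section{The Impossibility Result}
\label{sec:lb}

We now prove Theorem~\ref{thm:lb}. It is immediate from \eqref{eq:Lambda} that
\begin{equation}
\label{eq:smooth}
1\le\Lambda_d\le\Lambda_{d'}\le\sqrt{d'/d}\cdot\Lambda_d\qquad\text{for } d\le d'.
\end{equation}
If $d>K/2$, we replace $d$ by $\lfloor K/2\rfloor\ge d/3$. So we may assume $\rho\le1/2$ and $H\ge4n\rho^{-2}\log n$.

Suppose first that $\Lambda_d<256$. Take a homogeneous Bernoulli instance in which two arms have means $1/2$ and $1/2-\sqrt{2/H}$, in either order, and all other arms have mean $0$. Its complexity is at most $H/2+4n\le H$. Each pull adds $O(1/H)$ to the KL divergence between the two orders, so Pinsker's inequality gives $KT=\Omega(H)$, as required.

From now on let $\Lambda_d\ge256$, which implies $R\le(\log n)/8$. We use the following notation.
\begin{itemize}
\item $A$ is a set of $K-d$ agents, and $B$ is the set of the other $d$ agents.
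\item $\lambda\triangleq\Lambda_d/128\ge2$, \ $h\triangleq H/(2R)\ge16n/\rho^2$, \ and $\kappa\triangleq1/(32\ln n)$.
\item $m_0\triangleq n$, $u_1\triangleq n$, and for $r\ge1$,
\begin{equation}
\label{eq:rec}
m_r\triangleq\frac{u_r}{\lambda},\qquad
u_{r+1}\triangleq\max\left\{\frac{\rho\,m_{r-1}}{\lambda},\ \min\left\{m_r,\frac K\lambda\right\}\right\}.
\end{equation}
\end{itemize}
We will show that every deterministic algorithm with
\begin{equation}
\label{eq:T}
T\le\frac{\kappa\lambda h}{512RK}=\frac{\Lambda_dH}{2^{22}KR^2\ln n}
\end{equation}
succeeds with probability at most $1/2$ on the input distribution below. The theorem then follows by averaging over the random bits.

\subsection{The Hard Input Distribution and Its Properties}

\begin{lemma}
\label{lem:rec}
We have $m_r,u_{r+1}\le n\lambda^{-r}$ for all $r\ge0$, and $m_R\ge128$.
\end{lemma}

\begin{proof}
The first claim follows by induction from $u_{r+1}\le\max\{m_{r-1}/\lambda,m_r\}$. For the second, let $z_r=\lambda^rm_r$. Then $z_0=z_1=n$, and for $r\ge2$,
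\[
z_r=\max\left\{\rho z_{r-2},\ \min\{z_{r-1},K\lambda^{r-2}\}\right\}.
\]
In particular $z_r\ge n\rho^{\lfloor r/2\rfloor}$. Let $r\ge1$ be the first index with $z_r\le z_R$. If $r=1$, then $z_R\ge n\ge\Lambda_d^R$. Otherwise $z_r<z_{r-1}$, which forces $z_r\ge K\lambda^{r-2}$. With $j=\lfloor r/2\rfloor$ we get
\[
z_R\ge\max\{n\rho^j,K\lambda^{2j-2}\}.
\]
By \eqref{eq:Lambda}, either $n\rho^j\ge\Lambda_d^R$ or $K\ge\Lambda_d^{R-2j+2}$. In every case $z_R\ge128\lambda^R$.
\end{proof}

All rewards are Bernoulli. We describe an arm by a pair: its mean for the agents in $A$, and its mean for the agents in $B$. The best arm is $(\frac12,\frac12)$. For a real number $0<s\le n$, a {\em block of order $s$} consists of $\lfloor s/8\rfloor$ identical arms, and is of one of two kinds:
\[
\text{{\em low on $A$}: }\left(\tfrac12-\sqrt{s/h},\ \tfrac12\right),
\qquad
\text{{\em low on $B$}: }\left(\tfrac12,\ \tfrac12-\rho^{-1}\sqrt{s/h}\right).
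\]
The {\em deficit} of a block for an agent is $1/2$ minus her mean on its arms. All deficits lie in $[0,1/4]$, because $h\ge16n/\rho^2$.

\para{Hard Input Distribution.}
The input consists of the following arms, in a uniformly random order.
\begin{enumerate}
\item The best arm, whose position is $i_*$.
\item For $r=1,\dots,R+1$, a block $C_r^B$ of order $m_{r-1}$ that is low on $A$.
\item For $r=1,\dots,R$, a block $C_r^A$ of order $u_r$. It is low on $B$ if $r=1$ or $u_r=\rho m_{r-2}/\lambda$. Otherwise it is low on $A$.
\item Enough arms $(0,0)$ to bring the total to $n$.
\end{enumerate}
The superscript names the group from which the block hides the best arm in round $r$.

\begin{lemma}
The input is a well-defined $(d,0)$-instance with $H(I)\le H$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rec}, the blocks contain at most $2\cdot\frac n8\sum_{r\ge0}\lambda^{-r}\le n/2$ arms. The arms in a block of order $s$ have gap at least $\frac12\sqrt{s/h}$, so the block contributes at most $h/2$ to $H(I)$. The arms $(0,0)$ contribute at most $4n\le h/2$. Hence $H(I)\le(R+1)h\le H$.
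\end{proof}

\subsection{Hiding the Best Arm in a Block}

The {\em $(k,r)$-view} is the list of all pulls and outcomes of rounds $1,\dots,r-1$, ordered by round and then by agent, followed by those of agent $k$ in round $r$. Each pull in the view is determined by the entries before it. Given a view and a block $C$, consider the pulls of arm $i_*$ in the view. Let $\delta_t$ be the deficit of $C$ for the agent who makes the $t$-th such pull, and let $V\triangleq\sum_t\delta_t^2$.

The next lemma says that an agent cannot single out the best arm while $V$ is small.

\begin{lemma}
\label{lem:hide}
Let $C$ be a block of the input, of order $s$. Let $Z_1,\dots,Z_n\ge0$ be functions of the $(k,r)$-view with $\sum_iZ_i\le1$. Then $\bE[Z_{i_*}\one\{V\le\kappa\}]\le32/s$.
\end{lemma}

\begin{proof}
Let $P$ be the joint law of the random order and the view. Let $Q$ be the same law when the arm at position $i_*$ is given the means of the arms in $C$. Under $Q$, conditioned on the means at all positions, $i_*$ is uniform over at least $\abs{C}+1$ positions and is independent of the view. Thus $\bE_Q[Z_{i_*}]\le1/(\abs{C}+1)$.

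Let $\xi_t=1$ if the $t$-th pull of $i_*$ returns $1$, and $\xi_t=-1$ otherwise. Let $G=\sum_t\delta_t\xi_t$. Since $-\ln(1-v)\le v+v^2$ for $\abs{v}\le1/2$,
\[
\ln\frac{dP}{dQ}=-\sum_t\ln(1-2\delta_t\xi_t)\le2G+4V .
\]
Under $P$, each $\xi_t$ is a fresh uniform sign. So $\exp(\theta G-\theta^2V/2)$, computed along the prefixes of the view, is a supermartingale for every $\theta$. Markov's inequality with $\theta=1/(4\kappa)$ gives
\[
P[G\ge1/4,\ V\le\kappa]\le e^{-1/(32\kappa)}=1/n .
\]
When $G<1/4$ and $V\le\kappa$, we have $dP/dQ\le e$. Therefore
\[
\bE_P[Z_{i_*}\one\{V\le\kappa\}]\le\frac{e}{\abs{C}+1}+\frac1n\le\frac4{\abs{C}+1}\le\frac{32}s .\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

Let $N_r^A$ and $N_r^B$ be the total numbers of pulls of $i_*$ made by the two groups in the first $r$ rounds. Define
\[
\alpha_r\triangleq\frac{\kappa h}{2m_r},\qquad\beta_r\triangleq\frac{\kappa\lambda\rho h}{2m_{r-1}} .
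\]
Let $\E_r$ be the event that $N_t^A\le\alpha_t$ and $N_t^B\le\beta_t$ for all $1\le t\le r$. The event $\E_0$ always holds.

\begin{lemma}
\label{lem:V}
On $\E_{r-1}$, the $(k,r)$-view has $V\le\kappa$ with respect to $C_r^B$ if $k\in B$ and $r\le R+1$. It has $V\le\kappa$ with respect to $C_r^A$ if $k\in A$ and $r\le R$.
\end{lemma}

\begin{proof}
For $r=1$ we have $V=0$. Let $r\ge2$. If $k\in B$, only the earlier pulls of group $A$ contribute, so $V\le\alpha_{r-1}m_{r-1}/h=\kappa/2$.

If $k\in A$ and $C_r^A$ is low on $B$, only the earlier pulls of group $B$ contribute. Since $u_r=\rho m_{r-2}/\lambda$, we get $V\le\beta_{r-1}u_r/(\rho^2h)=\kappa/2$.

If $k\in A$ and $C_r^A$ is low on $A$, then $u_r=\min\{m_{r-1},K/\lambda\}$. Agent $k$ makes at most $T$ pulls in round $r$. By \eqref{eq:T},
\[
V\le(\alpha_{r-1}+T)\frac{u_r}h\le\frac\kappa2+\frac{TK}{\lambda h}\le\kappa .\qedhere
\]
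\end{proof}

\para{The Induction Step.}
We now show that the bounds on the numbers of pulls are likely to survive one more round.

\begin{lemma}
\label{lem:ind}
For $r=1,\dots,R$, we have $\Pr[\E_{r-1}\wedge\neg\E_r]\le1/(4R)$.
\end{lemma}

\begin{proof}
For an agent $k$, let $Z_i$ be the number of her pulls of arm $i$ in the first $r$ rounds, divided by $T$. Apply Lemmas~\ref{lem:hide} and~\ref{lem:V}, sum over the agents of each group, and use \eqref{eq:T}. This gives
\[
\bE[N_r^A\one_{\E_{r-1}}]\le\frac{32KT}{u_r}\le\frac{\alpha_r}{8R},
\qquad
\bE[N_r^B\one_{\E_{r-1}}]\le\frac{32dT}{m_{r-1}}\le\frac{\beta_r}{8R}.
\]
The lemma follows from Markov's inequality.
\end{proof}

\para{Putting Things Together (Proof of Theorem~\ref{thm:lb}).}
By Lemma~\ref{lem:ind}, $\Pr[\E_R]\ge3/4$. Fix an agent $k\in B$. Her output is a function of the $(k,R+1)$-view, even if she makes further pulls after the last communication phase. Let $Z_i$ indicate that she outputs arm $i$. By Lemmas~\ref{lem:hide} and~\ref{lem:V} for the block $C_{R+1}^B$, and by Lemma~\ref{lem:rec}, she is correct with probability at most $1/4+32/m_R\le1/2$. \qed

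\section{The Algorithm}
\label{sec:algo}

We now prove Theorem~\ref{thm:ub}. Until Section~\ref{sec:final}, the algorithm is given parameters $d$, $\lambda\ge2$ and $H\ge nK$, and we assume that the input is a $(d,\tau)$-instance with
\begin{equation}
\label{eq:tau}
\tau^2\le K/(2^{12}\lambda H).
\end{equation}
We do {\em not} assume $H(I)\le H$ unless we say so.

Let $L$ be the least odd integer above $C_0\ln(nK)$, for a large constant $C_0$. We write {\em w.h.p.}\ for a failure probability of at most $(nK)^{O(1)}e^{-L/8}$. There will be $(nK)^{O(1)}$ such events, so with probability $0.99$ they all hold. We write $x\pm y$ for the interval $[x-y,x+y]$, and $\|X\|$ for $(\bE X^2)^{1/2}$.

The algorithm maintains a set $S$ of candidates and stops when $\abs{S}=1$. In describing a step, we let $m=\abs{S}-1\ge1$. In analyzing it, we assume $i_*\in S$.

\subsection{Basic Tools and the Single Step}

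\para{Probes and Medians.}
For $0<x\le1$, an {\em $x$-probe} of arm $i$ by agent $k$ is the average $X$ of $\lceil L/x^2\rceil\le2L/x^2$ fresh pulls. Since rewards lie in $[0,1]$, and by Hoeffding's inequality,
\begin{equation}
\label{eq:probe}
\Var X\le x^2/(4L),\qquad\Pr[\abs{X-\mu_{i,k}}\ge v]\le2e^{-2Lv^2/x^2}.
\end{equation}
Hoeffding's inequality also gives the {\em median principle}: if each of $L$ independent random variables lies in a fixed interval or half-line with probability at least $3/4$, then w.h.p.\ so does their median.

\para{Jobs.}
The work of a round is divided into {\em jobs}, each with a size that bounds its number of pulls in advance. A job goes to an independent uniformly random agent, except that some jobs are given once to every agent. Suppose that all sizes are at most $w$ and that they sum to at most $U$, counting every copy. The randomly assigned load $X$ of an agent satisfies $\bE e^{X/w}\le e^{2U/(Kw)}$, because $e^v\le1+2v$ on $[0,1]$. So w.h.p.\ every agent finishes within time
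\begin{equation}
\label{eq:load}
3U/K+Lw .
\end{equation}
We use this as the length of the round, and abort the run if some agent is overloaded. In the analysis we ignore aborts and add their probability to the failure probability.

\para{Elimination.}
Each step computes an interval for every arm in $S$. It then removes each arm whose interval lies strictly below the interval of another arm.

\begin{lemma}
\label{lem:elim}
If the interval of each arm $i$ contains $\mu_i$, then $i_*$ is kept. If moreover $H(I)\le H$ and each interval is contained in $\mu_i\pm(\delta+\Delta_i/2)$, then at most $16H\delta^2$ suboptimal arms are kept.
\end{lemma}

\begin{proof}
The first claim is clear. For the second, a kept arm satisfies $\mu_i+\delta+\Delta_i/2\ge\mu_*-\delta$, that is, $\Delta_i\le4\delta$. Each such suboptimal arm contributes at least $1/(16\delta^2)$ to $H(I)$.
\end{proof}

\para{The Single Step.}
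This is a round of uniform sampling, as in \cite{KZ24}. Let $\delta^2=m/(16\lambda H)$. Pull each arm $\lceil4L/\delta^2\rceil$ times, each pull being a separate job. Eliminate using the intervals of radius $\delta/2$ around the empirical means. A pull of arm $i$ by a random agent has mean $\mu_i$. So Hoeffding's inequality, \eqref{eq:load} and Lemma~\ref{lem:elim} give the following.

\begin{lemma}
\label{lem:single}
The single step takes one round of length $O(L\lambda H/K)$. W.h.p.\ it keeps $i_*$, and if $H(I)\le H$ it keeps at most $m/\lambda$ suboptimal arms.
\end{lemma}

The next two subsections prove the key lemma of this section.

\begin{lemma}
\label{lem:double}
There is a {\em double step} that takes two rounds of length $O(L^4\lambda H/K)$. W.h.p.\ it keeps $i_*$, and if $H(I)\le H$ it keeps at most $\max\{\rho m,K\}/\lambda^2$ suboptimal arms.
\end{lemma}

Let $p=\max\{\rho,K/m,\lambda/m\}$. It suffices to keep at most $pm/\lambda^2$ suboptimal arms, because when $p=\lambda/m$ this number is below $1$. If $p>1/16$, two single steps with $4\lambda$ in place of $\lambda$ achieve it. So assume $p\le1/16$. Let $g$ be the largest power of two that is at most $1/p$, and set
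\[
\eps^2\triangleq\frac{m}{2^{12}\lambda H},\qquad\sigma^2\triangleq\frac{\eps^2}g,\qquad\delta^2\triangleq\frac{\sigma^2}\lambda .
\]
By the choice of $g$, by \eqref{eq:tau}, and by $H\ge nK$,
\begin{equation}
\label{eq:params}
16\le g\le\min\left\{\frac Kd,\frac m\lambda\right\},\qquad
\tau^2\le\frac K{2^{12}\lambda H}\le\sigma^2,\qquad4K\eps^2\le1 .
\end{equation}
In particular, a random agent dissents on a given arm with probability at most $1/g$.

\subsection{Estimating the Share of the Dissenters}

Fix an arm $i$. Its {\em anchor} $c_i$ is the median of $L$ $\eps$-probes made by independent random agents. By the median principle, $\abs{c_i-a_i}\le2\eps$ w.h.p. We condition on anchors with this property; they are independent of all other samples of their round.

Let $q=\lceil\log_4K\rceil$ and $\eps_j=2^j\eps$ for $0\le j\le q$. By \eqref{eq:params}, $\eps_q\le1$. For an $\eps_j$-probe $X$ of arm $i$, define its {\em level-$j$ excess} as
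\[
F_j\triangleq\operatorname{sign}(X-c_i)\cdot\max\{\abs{X-c_i}-4\eps_j,\ 0\}.
\]

\begin{lemma}
\label{lem:F}
For any fixed agent $k$, we have $\|F_j-(\mu_{i,k}-c_i)\|\le5\eps_j$. If $k$ agrees on arm $i$, then also $\|F_j\|\le\eps_j/\sqrt g$.
\end{lemma}

\begin{proof}
The first bound follows from $\abs{F_j-(X-c_i)}\le4\eps_j$ and \eqref{eq:probe}. If $k$ agrees, then $\abs{\mu_{i,k}-c_i}\le\tau+2\eps\le3\eps_j$. Hence for $v\ge0$,
\[
\Pr[\abs{F_j}>v]\le\Pr[\abs{X-\mu_{i,k}}\ge\eps_j+v]\le2e^{-2L}e^{-2Lv^2/\eps_j^2}.
\]
Integrating against $2v\,dv$ gives $\bE F_j^2\le e^{-2L}\eps_j^2\le\eps_j^2/g$.
\end{proof}

Define the {\em offset} $b_i\triangleq\bE F_0$, where the probe is made by a uniformly random agent. The offset plays the role of the minority's share: once it is subtracted, the agents look nearly homogeneous.

\begin{lemma}
\label{lem:W}
Let $k$ be a uniformly random agent, let $F_0$ be her level-$0$ excess, and let $W=\mu_{i,k}-F_0$. Then $\bE W=\mu_i-b_i$ and $\|W-a_i\|\le8\sigma$. In particular, $\Var W\le64\sigma^2$ and $\abs{\mu_i-b_i-a_i}\le8\sigma$.
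\end{lemma}

\begin{proof}
The expectation is immediate. Condition on $k$ and apply Lemma~\ref{lem:F}. If $k$ agrees, then $\|W-a_i\|\le\tau+\sigma\le2\sigma$. If $k$ dissents, then $\|W-a_i\|\le5\eps+\abs{c_i-a_i}\le7\eps$. Thus $\bE(W-a_i)^2\le4\sigma^2+49\eps^2/g=53\sigma^2$.
\end{proof}

The next lemma shows that, up to logarithmic factors, an offset is $g$ times cheaper to estimate than a mean.

\begin{lemma}
\label{lem:offset}
For $0<x\le\sigma$, one round suffices to estimate $b_i$ within $x$ w.h.p., using $O(L^4/(gx^2))$ pulls in jobs of size $O(L/\eps^2)$. The pulls do not depend on $c_i$.
\end{lemma}

\begin{proof}
With a uniformly random agent, $b_i=\sum_{j<q}\bE[F_j-F_{j+1}]+\bE F_q$. We estimate the terms independently.

For $j<q$, average $F_j-F_{j+1}$ over $4^j$ jobs. In each job, one random agent makes both probes. By Lemma~\ref{lem:F}, $\|F_j-F_{j+1}\|$ is at most $15\eps_j$ for a dissenter, and at most $3\eps_j/\sqrt g$ for any other agent. So the average has variance at most $(225+9)\eps_j^2/(g4^j)=234\sigma^2$.

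For the last term, let every agent make one $\eps_q$-probe, and average the $K$ excesses. By Lemma~\ref{lem:F} and $4^q\le4K$, the variance is at most $(25d+K/g)\eps_q^2/K^2\le104\sigma^2$.

Each of these $q+1$ averages costs $O(L/\eps^2)$ pulls. Their sum is an unbiased estimate of $b_i$, with variance $O(L\sigma^2)$ and cost $O(L^2/\eps^2)$. By Chebyshev's inequality, the mean of $O(L\sigma^2/x^2)$ independent such sums is within $x$ of $b_i$ with probability at least $3/4$. We output the median of $L$ such means. The total cost is $O(L^4\sigma^2/(\eps^2x^2))=O(L^4/(gx^2))$. The anchor is needed only to compute the excesses, which can be done after the round.
\end{proof}

\subsection{The Double Step}

The double step is as follows. Only its tournaments use local adaptivity.

\para{First Round.}
Run a single step on $S$, and call the result $S'$. In the same round, compute for every $i\in S$ the anchor $c_i$ and an estimate $\hat b_i$ of $b_i$ within $\sigma$. If $\abs{S'}>1+m/\lambda$, skip the second round and return $S'$.

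\para{Second Round.}
Let $M$ be the least multiple of $g$ that is at least $2m/\lambda$. By \eqref{eq:params}, $\abs{S'}\le M\le3m/\lambda$. Pad $S'$ to size $M$ with dummy arms, which are never pulled and always have score $-\infty$. A {\em pass} splits these $M$ arms uniformly at random into sets of size $g$. Each set is one job, and the random agent who receives it runs the following tournament.
\begin{enumerate}
\item For $s=g,g/2,\dots,2$: give each of the $s$ remaining arms $i$ a score equal to a $\sigma\sqrt s$-probe plus $\hat b_i$. Drop the $s/2$ arms with the lowest scores, and give them {\em rank} $s_i=s$. The last remaining arm has rank $1$.
\item For each real arm $i$ in the set, take a fresh $\sigma\sqrt{s_i}$-probe $X$ and a fresh level-$0$ excess $F_0$. Report $s_i$ and $Y_i=X-F_0$.
\end{enumerate}
A {\em batch} consists of $N=\lceil10^5\lambda\rceil$ independent passes. Let $\bar Y_i$ and $\bar s_i$ be the averages of the reports on arm $i$ in a batch, and let
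\[
\omega_i\triangleq\left(32+2\sqrt{\bar s_i/L}\right)\sigma/\sqrt N .
\]
Run $L$ independent batches. Also compute for each $i\in S'$ a new estimate $\tilde b_i$ of $b_i$ within $\delta/4$, using the same anchor. Eliminate using the intervals
\begin{equation}
\label{eq:interval}
\left[\med(\bar Y_i-\omega_i)+\tilde b_i-\delta/4,\ \ \med(\bar Y_i+\omega_i)+\tilde b_i+\delta/4\right],
\end{equation}
where the medians are taken over the batches.

\medskip
For the analysis, condition on a first round in which all the w.h.p.\ events hold. By Lemma~\ref{lem:W} and $\tau\le\sigma$,
\begin{equation}
\label{eq:proxy}
\abs{\mu_{i,k}+\hat b_i-\mu_i}\le10\sigma\qquad\text{whenever $k$ agrees on arm $i$}.
\end{equation}
We first show that arms with small gaps tend to get small ranks, and hence precise reports.

\begin{lemma}
\label{lem:rank}
If $H(I)\le H$, then in each pass $\bE s_i\le L+\Delta_i^2/\sigma^2$ for every $i\in S'$.
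\end{lemma}

\begin{proof}
Ranks below $\Delta_i^2/\sigma^2$ contribute at most $\Delta_i^2/\sigma^2$ to the expectation. We show that $\Pr[s_i=s]\le18/s$ for every other rank $s$. This suffices, since $18(1+\log g)\le L$. The bound is trivial for $s<8$, so let $s\ge8$ and $\Delta_i\le\sigma\sqrt s$.

Except with probability $1/g+2se^{-2L}\le2/s$, the agent agrees on arm $i$ and all her probes in stage $s$ have error at most $\sigma\sqrt s$. Suppose that this happens and that $i$ is dropped in stage $s$. Then at least $s/2-1\ge3s/8$ other real suboptimal arms score at least as high as $i$. For each such arm $i'$, either the agent dissents on $i'$, or by \eqref{eq:proxy},
\begin{equation}
\label{eq:close}
\Delta_{i'}\le\Delta_i+2(10\sigma+\sigma\sqrt s)\le23\sigma\sqrt s .
\end{equation}
So the set containing $i$ has at least $s/8$ other arms on which the agent dissents, or at least $s/4$ other suboptimal arms that satisfy \eqref{eq:close}.

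The agent is independent of the set, so the first count has expectation at most $1$. It reaches $s/8$ with probability at most $8/s$.

At most $529H\sigma^2s$ suboptimal arms satisfy \eqref{eq:close}. The second count is therefore hypergeometric with mean at most
\[
529H\sigma^2s\cdot\frac gM\le\frac{529\,s}{2^{13}}\le\frac s8 .
\]
Its variance is at most its mean. By Chebyshev's inequality, it reaches $s/4$ with probability at most $8/s$. The three probabilities sum to at most $18/s$.
\end{proof}

\begin{lemma}
\label{lem:interval}
W.h.p., the interval \eqref{eq:interval} contains $\mu_i$ for every $i\in S'$. If $H(I)\le H$, then w.h.p.\ it is also contained in $\mu_i\pm(\delta+\Delta_i/2)$.
\end{lemma}

\begin{proof}
Consider one batch. A report by agent $k$ can be written as $Y_i=(X-\mu_{i,k})+W$. Over the passes, the variables $W$ are independent and distributed as in Lemma~\ref{lem:W}. So their average has mean $\mu_i-b_i$ and standard deviation at most $8\sigma/\sqrt N$. Given all agents and ranks, the average of the terms $X-\mu_{i,k}$ has mean zero, and by \eqref{eq:probe} its variance is at most $\sigma^2\bar s_i/(4LN)$. Applying Chebyshev's inequality at four standard deviations to each of the two averages, we get
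\[
\Pr\left[\mu_i-b_i\in\bar Y_i\pm\omega_i\right]\ge7/8 .
\]
The first claim follows from the median principle and $|\tilde b_i-b_i|\le\delta/4$.

Now let $H(I)\le H$. By Lemma~\ref{lem:rank} and Markov's inequality, $\bar s_i\le8(L+\Delta_i^2/\sigma^2)$ with probability at least $7/8$. In that case
\[
2\omega_i\le76(\sigma+\Delta_i)/\sqrt N\le(\delta+\Delta_i)/4 .
\]
So with probability at least $3/4$, both $\bar Y_i-\omega_i$ and $\bar Y_i+\omega_i$ are within $(\delta+\Delta_i)/4$ of $\mu_i-b_i$. W.h.p.\ the same holds for the two medians. Both endpoints of \eqref{eq:interval} are then within $3\delta/4+\Delta_i/4$ of $\mu_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
By Lemmas~\ref{lem:elim}, \ref{lem:single} and~\ref{lem:interval}, the best arm is kept w.h.p. If $H(I)\le H$, then w.h.p.\ the second round is not skipped. Since $1/g<2p$, the number of suboptimal arms kept is then at most
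\[
16H\delta^2=\frac{m}{2^8g\lambda^2}\le\frac{pm}{\lambda^2}.
\]

It remains to bound the time. By Lemma~\ref{lem:offset}, the anchors and offsets in the first round cost $O(mL^4/\eps^2)$ pulls. The offsets in the second round cost $O(ML^4/(g\delta^2))=O(mL^4/\eps^2)$ pulls. In a tournament, each stage costs $O(L/\sigma^2)$ pulls. The fresh probes of the arms of any one rank also cost $O(L/\sigma^2)$, and so do the $g$ excesses together. Hence a tournament has size $O(L^2/\sigma^2)$. There are $LNM/g=O(Lm/g)$ tournaments, which cost $O(mL^3/\eps^2)$ pulls in all.

Each round thus has total size $O(mL^4/\eps^2)=O(L^4\lambda H)$. By \eqref{eq:params}, every job has size $O(L^2/\sigma^2)=O(L^2\lambda H/K)$. The claimed length follows from \eqref{eq:load}.
\end{proof}

\subsection{Putting Things Together}
\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
If $R>\lceil\log n\rceil$, we use only $\lceil\log n\rceil$ rounds. With that many rounds, \eqref{eq:Lambda} is at most $2$, so we lose at most a factor of $2$. Hence we may assume $R\le L$.

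\medskip\noindent{\em A run with given $d$ and $H$.}
Let $\lambda=2\Lambda_d$. Let $j$ attain the minimum in \eqref{eq:Lambda}, with $j=0$ if $\Lambda_d=n^{1/R}$. Starting from all $n$ arms, perform $j$ double steps and then $R-2j$ single steps. W.h.p.\ the best arm is never removed. Suppose also that $H(I)\le H$. If $j=0$, at most $n/\lambda^R<1$ suboptimal arms remain. If $j\ge1$, then by Lemma~\ref{lem:double} and induction, at most $\max\{n\rho^j/\lambda^{2j},K/\lambda^2\}$ suboptimal arms remain after the double steps. At the end there are at most
\[
\max\left\{\frac{n\rho^j}{\lambda^R},\ \frac K{\lambda^{R-2j+2}}\right\}<1 .
\]
So w.h.p.\ the run ends with the set $\{i_*\}$.

\medskip\noindent{\em Unknown $d$ and $H$.}
For each $d'\in\{\min\{2^t,K-1\}:0\le t\le\lceil\log K\rceil\}$, set
\[
H_{d'}\triangleq\frac{KT}{2C_1L^6\Lambda_{d'}},
\]
where $C_1\ge2^{12}$ is a large constant. If $H_{d'}\ge nK$, start a run with parameters $d'$ and $H_{d'}$. All runs share the same $R$ communication phases. Among the runs that end with exactly one arm, take the one with the largest $d'$ and output its arm. If there is no such run, output any arm.

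There are at most $L$ runs. Each has at most $L$ rounds of length $O(T/(C_1L^2))$. So the total time is at most $T$ when $C_1$ is large enough. Condition \eqref{eq:tau} holds in every run with $\tau=T^{-1/2}$.

Let $I$ be a $(d,T^{-1/2})$-instance, and let $d_0\in[d,2d]$ be one of the values $d'$. By \eqref{eq:smooth} and the assumption on $T$, we have $H_{d_0}\ge H(I)+nK$ when $C$ is large enough. So w.h.p.\ the run for $d_0$ ends with $\{i_*\}$. For every $d'>d_0$, the input is also a $(d',T^{-1/2})$-instance. The run for such a $d'$ keeps $i_*$ w.h.p., whether or not $H(I)\le H_{d'}$. Hence the output is $i_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
For $\lambda>1$, let
\[
x=\frac{\log(n/K)}{\log(\lambda^2/\rho)}\ge0,\qquad R_0=\frac{\log K}{\log\lambda}+2x ,
\]
so that $n\rho^x=K\lambda^{2x}=\lambda^{R_0}$. We claim that the least $R$ with $\Lambda_d\le\lambda$ lies in $R_0\pm2$.

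Let $j=\max\{1,\lceil x\rceil\}\le x+1$ and $R=\max\{\lceil R_0\rceil,2j\}\le R_0+2$. Then $n\rho^j\le\lambda^R$ and $K\le\lambda^{R-2j+2}$, so $\Lambda_d\le\lambda$. Conversely, suppose that $\Lambda_d\le\lambda$ and that the minimum in \eqref{eq:Lambda} is attained at $j$, where $j=0$ stands for the term $n^{1/R}$. If $j\le x$, then $\lambda^R\ge n\rho^j\ge\lambda^{R_0}$. If $j>x$, then $\lambda^{R+2}\ge K\lambda^{2j}>\lambda^{R_0}$. This proves the claim.

By Theorems~\ref{thm:lb} and~\ref{thm:ub}, for large $n$ the condition $\Lambda_d\le\log^{c+4}n$ is necessary, and $\Lambda_d\le\sqrt{\log n}$ is sufficient. In both cases $\log\lambda=\Theta(\log\log n)$. Replacing $\log(n/K)$ by $\log n$ increases $R_0$ by at most a factor of $2$, so $R_0$ has the order stated in the corollary. This order is $\Omega(\sqrt{\log n/\log\log n})$, which absorbs the additive $2$.
\end{proof}

\begin{remark}
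Suppose that the agents are partitioned into two or more known clusters, each with its own environment, and that the largest cluster has $K-d$ agents. Theorem~\ref{thm:ub} applies directly. The clusters can also be merged into two groups of at least $d/3$ agents each. To do so, separate the largest cluster if it has at least $K/3$ agents, and otherwise collect clusters until they first reach $K/3$ agents. By \eqref{eq:smooth}, the proof of Theorem~\ref{thm:lb} then applies as well. Thus, up to polylogarithmic factors and for large $H$, the time-round tradeoff depends on the partition only through the size of its largest cluster.
\end{remark}

\end{document}
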